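\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Error Bound for\\ One-Pass Tucker Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bound of Sun, Guo, Luo, Tropp, and Udell for Tucker approximation from a Gaussian sketch. The proof follows the mean squared error through the modes of the tensor, one at a time. It rests on a single identity for a random oblique projector, which controls both the core and the factor matrices. The argument needs no two-pass approximation, no expansion of the core error over subsets of modes, and no imported range finder theorem. It recovers the original constants and improves them when the oversampling differs between modes.
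\end{abstract}

\section{Introduction}

A tensor that is too large to store can often be replaced by a Tucker approximation with a small core. Sun, Guo, Luo, Tropp, and Udell \cite{SGLTU} showed how to compute such an approximation from a random linear sketch, reading the data only once. Their main theorem bounds the expected squared error by a weighted sum of the tail energies of the $N$ unfoldings.

The weights in this bound do not grow with $N$, and this is the delicate point. The algorithm applies an oblique projector in every mode, and each projector could amplify the error left by the others. The original proof rules this out by expanding the error in the core into $2^N-1$ terms and evaluating each one.

In this paper, we use two observations instead. First, at the prescribed sketch sizes, each projector is a contraction \emph{in mean square}. Second, taking the residual in one mode commutes with projecting in the others. Hence each mode adds no more to the mean squared error than it would if it acted alone. Our contributions are as follows.
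\begin{itemize}
\item We derive the one-pass theorem of \cite{SGLTU} from one elementary matrix identity, Lemma~\ref{lem:main}. The entire argument consists of the proofs of that lemma and of Theorem~\ref{thm:main}.
\item We replace the worst oversampling factor over all modes by a separate factor for each mode.
\item We settle a boundary case. The theorem is proved in \cite{SGLTU} for sketch sizes $s_n>2k_n$, but it is printed with $s_n\ge 2k_n$. Appendix~\ref{app} shows that the printed version holds for $N\le 6$ and fails for every $N\ge7$. The strict inequality is therefore needed in a theorem for all orders. The main proof does not use the appendix.
\end{itemize}

\section{Background and Related Work}

We first fix notation and then describe the existing analyses.

\subsection{Notation}
We follow \cite{SGLTU}. Let $\T X\in\R^{I_1\times\cdots\times I_N}$, and put $[N]=\{1,\dots,N\}$ and $I_{(-n)}=\prod_{j\ne n}I_j$. The symbols $\succ$ and $\succeq$ compare vectors entry by entry, and $\dagger$ denotes the pseudoinverse. Every norm is the Frobenius norm. For an orthogonal projector $\M P$, we write $\M P^\perp=\M I-\M P$.

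The columns of the \emph{unfolding} $\M X^{(n)}\in\R^{I_n\times I_{(-n)}}$ are the mode-$n$ fibers of $\T X$, so $\|\M X^{(n)}\|=\|\T X\|$. The \emph{mode product} $\T X\times_n\M A$ is the tensor with mode-$n$ unfolding $\M A\M X^{(n)}$. Products in distinct modes commute. The \emph{tail energies} are
\[
(\tau^{(n)}_\rho)^2=\sum_{j>\rho}\sigma_j^2(\M X^{(n)}),
\]
where $\sigma_j$ is the $j$th largest singular value.

\subsection{Previous Work}
The proof in \cite[section 5 and Appendices A, B]{SGLTU} has four stages. It introduces a two-pass approximation and splits the one-pass error orthogonally around it. It reduces the two-pass error to matrix errors by the inequality for multilinear orthogonal projections from \cite{VVM}. It bounds these by the range finder theorem of Halko, Martinsson, and Tropp \cite{HMT}. Finally, it expands the difference of the two cores into $2^N-1$ tensors, compares them with a second family of tensors, and sums using orthogonality relations in both families. Our proof keeps only the underlying Gaussian moment calculation, which is quoted in \cite{SGLTU} and proved here.

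We know of no other proof of the theorem with its constants. The closest argument to ours is that of Bucci and Robol \cite{BR}. They write the same approximation as a product of oblique projectors and study the partial products, and we adopt this viewpoint. They combine the steps by the triangle inequality and obtain a deterministic bound that is exponential in $N$ \cite[Theorem 5.5]{BR}. Telescoping sums and the triangle inequality also underlie the analyses for tensor trains \cite{KVV} and tree tensor networks \cite{BV}, which include estimates in expectation for Gaussian oblique projectors. Our recursion is for the mean \emph{squared} error, which avoids the loss in the triangle inequality. Haselby et al.\ \cite{HINRS} follow the overall strategy of \cite{SGLTU} to obtain high-probability bounds for structured sketches.

The matrix ingredients of our proof are known. Lemma~\ref{lem:main} packages the mean and variance of Gaussian sketched least squares; see \cite{TYUC,BP} and \cite[Theorem 2.1]{EW}. Inequality \eqref{eq:factor} is the range finder bound of \cite[section 10]{HMT}. The idea of deducing such a bound from a sketched regression onto the leading singular vectors goes back to \cite{Sarlos,CW}. What we add is the recursion \eqref{eq:step} and the way it is closed.

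\section{Gaussian Dimension Reduction Maps}

A matrix is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. The next lemma contains the only Gaussian calculation in the proof. It measures the distance from the projection of one matrix $\M B$ to a possibly different matrix $\M A$.

\begin{lemma}[Gaussian oblique projection]\label{lem:main}
Let $\M Q\in\R^{d\times k}$ have orthonormal columns, and let $\M\Phi\in\R^{d\times s}$ be standard Gaussian with $s\ge k+2$. Set
\[
\M P=\M Q\M Q^\top,\qquad
\M M=\M Q(\M\Phi^\top\M Q)^\dagger\M\Phi^\top,\qquad
\delta=\frac{k}{s-k-1}.
\]
Then, for all fixed $\M A,\M B\in\R^{d\times m}$,
\begin{equation}\label{eq:main}
\E\|\M A-\M M\M B\|^2
=\|\M P(\M A-\M B)\|^2+\|\M P^\perp\M A\|^2+\delta\,\|\M P^\perp\M B\|^2 .
\end{equation}
\end{lemma}

Taking $\M A=\M 0$ shows that $\M M$ is a contraction in mean square as soon as $\delta\le1$:
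\begin{equation}\label{eq:contract}
\E\|\M M\M B\|^2=\|\M P\M B\|^2+\delta\,\|\M P^\perp\M B\|^2\le\|\M B\|^2
\qquad\text{if } s>2k.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The matrices $\M G=\M\Phi^\top\M Q$ and $\M Z=\M\Phi^\top\M P^\perp\M B$ are jointly Gaussian and uncorrelated, hence independent. Since $\M G\in\R^{s\times k}$ is standard Gaussian, $\M G^\dagger\M G=\M I$ almost surely, and so
\[
\M M\M B=\M P\M B+\M Q\M G^\dagger\M Z .
\]
A column $\M b$ of $\M B$ gives a column of $\M Z$ with law $\mathcal N(\M 0,\|\M P^\perp\M b\|^2\M I)$. Given $\M G$, the term $\M Q\M G^\dagger\M Z$ therefore has mean zero and mean squared norm $\|\M G^\dagger\|^2\|\M P^\perp\M B\|^2$.

The rows of $\M G^\dagger$ are the basis of $\operatorname{range}(\M G)$ dual to the columns of $\M G$. Thus the $i$th row is $\M h^\top/\|\M h\|^2$, where $\M h$ is the component of the $i$th column orthogonal to the other $k-1$. The variable $\|\M h\|^2$ is chi-squared with $s-k+1$ degrees of freedom, so its reciprocal has mean $1/(s-k-1)$. Summing over the rows gives $\E\|\M G^\dagger\|^2=\delta$. Hence
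\[
\E\|\M A-\M M\M B\|^2=\|\M A-\M P\M B\|^2+\delta\,\|\M P^\perp\M B\|^2 .
\]
Finally, $\M A-\M P\M B$ is the orthogonal sum of $\M P(\M A-\M B)$ and $\M P^\perp\M A$.
\end{proof}

\section{The One-Pass Algorithm}\label{sec:alg}

We recall the method of \cite[section 4]{SGLTU}. Its parameters are sketch sizes $\M k=(k_1,\dots,k_N)$ and $\M s=(s_1,\dots,s_N)$, with $k_n\le I_n$.
\begin{enumerate}
\item \emph{Sketch.} Draw independent standard Gaussian matrices $\M\Omega_n\in\R^{I_{(-n)}\times k_n}$ and $\M\Phi_n\in\R^{I_n\times s_n}$ for $n\in[N]$. Form
\[
\M V_n=\M X^{(n)}\M\Omega_n,\qquad
\T H=\T X\times_1\M\Phi_1^\top\cdots\times_N\M\Phi_N^\top .
\]
\item \emph{Factors.} Let $\M Q_n\in\R^{I_n\times k_n}$ be the orthonormal factor in a QR decomposition of $\M V_n$.
\item \emph{Core.} Set $\T W=\T H\times_1(\M\Phi_1^\top\M Q_1)^\dagger\cdots\times_N(\M\Phi_N^\top\M Q_N)^\dagger$.
\end{enumerate}
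The output is $\hat{\T X}=\T W\times_1\M Q_1\cdots\times_N\M Q_N$. Collecting the matrices in each mode gives
\begin{equation}\label{eq:product}
\hat{\T X}=\T X\times_1\M M_1\cdots\times_N\M M_N,
\qquad \M M_n=\M Q_n(\M\Phi_n^\top\M Q_n)^\dagger\M\Phi_n^\top .
\end{equation}
Write $\M P_n=\M Q_n\M Q_n^\top$. The sketch $\M V_n$ may be rank deficient. We use only that $\M Q_n$ is a function of $\M V_n$, has orthonormal columns, and satisfies $\M P_n^\perp\M V_n=\M 0$.

\section{Guarantees}

We now state and prove the error bound. Define
\[
\Delta_n=\frac{k_n}{s_n-k_n-1},\qquad \Delta=\max_{n\in[N]}\Delta_n .
\]

\begin{theorem}[One-pass error bound]\label{thm:main}
Let $\hat{\T X}$ be the output of the algorithm in section~\ref{sec:alg}, with $\M s\succ2\M k$. For all integers $1\le\rho_n<k_n-1$,
\begin{equation}\label{eq:modewise}
\E\|\T X-\hat{\T X}\|^2\le\sum_{n=1}^N(1+\Delta_n)
\Big(1+\frac{\rho_n}{k_n-\rho_n-1}\Big)(\tau^{(n)}_{\rho_n})^2 .
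\end{equation}
In particular,
\begin{equation}\label{eq:original}
\E\|\T X-\hat{\T X}\|^2\le(1+\Delta)\min_{1\le\rho_n<k_n-1}\ \sum_{n=1}^N
\Big(1+\frac{\rho_n}{k_n-\rho_n-1}\Big)(\tau^{(n)}_{\rho_n})^2 .
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is the one-pass theorem of \cite[section 5]{SGLTU}. As in the proof given there, we leave out $\rho_n=k_n-1$, where the denominator vanishes, so the bound concerns $k_n\ge3$.

The usual quasi-optimality statement follows on taking $\rho_n=r_n$ and applying the Eckart--Young theorem to each unfolding.

\begin{corollary}[\cite{SGLTU}]
If $\M k\succeq2\M r+1$ and $\M s\succ2\M k$, then $\E\|\T X-\hat{\T X}\|^2\le4N\|\T X-\T Z\|^2$ for every tensor $\T Z$ of multilinear rank at most $\M r\succeq\M 1$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\T R_n=\T X\times_n\M P_n^\perp$ be the part of $\T X$ that the $n$th factor misses.

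\emph{Average over the core maps.} Fix $\M\Omega_1,\dots,\M\Omega_N$, and let $\E_\Phi$ denote the expectation over $\M\Phi_1,\dots,\M\Phi_N$. Put $\T Y_0=\T X$ and $\T Y_n=\T Y_{n-1}\times_n\M M_n$, so that $\T Y_N=\hat{\T X}$ by \eqref{eq:product}. Since $\T Y_{n-1}$ is independent of $\M\Phi_n$, we may apply \eqref{eq:main} conditionally, with $\M A$ and $\M B$ the mode-$n$ unfoldings of $\T X$ and $\T Y_{n-1}$. Dropping the projector from the first term on the right gives
\begin{equation}\label{eq:step}
\E_\Phi\|\T X-\T Y_n\|^2\le
\E_\Phi\|\T X-\T Y_{n-1}\|^2+\|\T R_n\|^2
+\Delta_n\,\E_\Phi\|\T Y_{n-1}\times_n\M P_n^\perp\|^2 .
\end{equation}
Products in distinct modes commute, so
\[
\T Y_{n-1}\times_n\M P_n^\perp=\T R_n\times_1\M M_1\cdots\times_{n-1}\M M_{n-1}.
\]
The $\M M_j$ are independent, and each is a contraction in mean square by \eqref{eq:contract}. The last expectation in \eqref{eq:step} is therefore at most $\|\T R_n\|^2$. Summing \eqref{eq:step} over $n$ yields
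\begin{equation}\label{eq:core}
\E_\Phi\|\T X-\hat{\T X}\|^2\le\sum_{n=1}^N(1+\Delta_n)\|\T R_n\|^2 .
\end{equation}

\emph{Average over the factor maps.} Fix $n$. We may assume $\rho_n\le I_{(-n)}$, since the tail energy is already zero at $\rho_n=I_{(-n)}$. Let $\M B=(\M X^{(n)})^\top$, let $\M U$ hold its $\rho_n$ leading left singular vectors, and put $\M M=\M U(\M\Omega_n^\top\M U)^\dagger\M\Omega_n^\top$. Since $\M\Omega_n^\top\M B\M P_n^\perp=\M V_n^\top\M P_n^\perp=\M 0$, we have
\[
\|\T R_n\|=\|\M B\M P_n^\perp\|=\|(\M B-\M M\M B)\M P_n^\perp\|\le\|\M B-\M M\M B\| .
\]
Apply \eqref{eq:main} with $\M A=\M B$ and with $(\M U,\M\Omega_n)$ in place of $(\M Q,\M\Phi)$. Because $\|(\M I-\M U\M U^\top)\M B\|=\tau^{(n)}_{\rho_n}$, we obtain
\begin{equation}\label{eq:factor}
\E\|\T R_n\|^2\le\Big(1+\frac{\rho_n}{k_n-\rho_n-1}\Big)(\tau^{(n)}_{\rho_n})^2 .
\end{equation}
Taking the expectation of \eqref{eq:core} and inserting \eqref{eq:factor} proves \eqref{eq:modewise}, and hence \eqref{eq:original}.
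\end{proof}

By \eqref{eq:main}, the $n$th term in \eqref{eq:core} equals $\E_\Phi\|\T X-\T X\times_n\M M_n\|^2$. So the error for the tensor is at most the sum of the errors of $N$ one-pass matrix approximations. This step holds for any factor matrices that are independent of the core maps.

The identity \eqref{eq:main} is also true with $\M M=\M P$ and $\delta=0$. Replacing each $\M M_n$ by $\M P_n$ in the proof thus gives the two-pass theorem of \cite{SGLTU} as well.

\appendix
\section{The Boundary Case $s_n=2k_n$}\label{app}

Section 4.1 of \cite{SGLTU} notes that the analysis needs $\M s\succ2\M k$, and the core error lemma in Appendix A of that paper assumes it. The theorem itself is printed with $\M s\succeq2\M k$. Here we determine the orders for which this weaker hypothesis suffices.

\begin{proposition}
If $N\le6$, then \eqref{eq:original} holds whenever $\M s\succeq2\M k$. For each $N\ge7$, there is a tensor for which \eqref{eq:original} fails with $k_n=3$ and $s_n=6$ in every mode.
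\end{proposition}

\begin{proof}
Lemma~\ref{lem:main} and its proof give $\E_\Phi\M M_n=\M P_n$ and $\E_\Phi\M M_n^\top\M M_n=\M P_n+\Delta_n\M P_n^\perp$. Let $\M x$ be the vectorization of $\T X$, ordered so that $\hat{\T X}$ corresponds to $(\bigotimes_n\M M_n)\M x$. Expanding the square and using independence, we find
\begin{equation}\label{eq:exact}
\E_\Phi\|\T X-\hat{\T X}\|^2
=\M x^\top\Big(\M I-2\bigotimes_{n}\M P_n+\bigotimes_{n}(\M P_n+\Delta_n\M P_n^\perp)\Big)\M x .
\end{equation}
This formula is a compact version of the expansion in \cite[Appendix A]{SGLTU}.

\emph{The case $N\le6$.} Since $k_n\ge3$ and $s_n\ge2k_n$, we have $\Delta\le3/2$. Choose an orthonormal eigenbasis for each $\M P_n$. The quadratic forms \eqref{eq:exact} and $\sum_n\|\T X\times_n\M P_n^\perp\|^2$ are both diagonal in the product basis. Consider a basis vector with exactly $j$ factors in the kernels of the respective $\M P_n$. Its coefficient in the second form is $j$. Its coefficient in the first is $0$ if $j=0$, and at most $1+\Delta^j$ otherwise. For $1\le j\le6$,
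\[
1+\Delta^j\le j(1+\Delta).
\]
Indeed, this holds at $\Delta=0$ and at $\Delta=3/2$, and hence in between by convexity. Therefore $\E_\Phi\|\T X-\hat{\T X}\|^2\le(1+\Delta)\sum_n\|\T R_n\|^2$. Now \eqref{eq:factor}, which does not involve $\M s$, gives \eqref{eq:original}.

\emph{The case $N\ge7$.} For $m\ge3$, let $\T X$ be the superdiagonal tensor of side $m+1$ with diagonal entries
\[
d_0=m^{1/2},\qquad d_1=\dots=d_m=m^{-1/2}.
\]
With $k_n=3$ and $s_n=6$, we have $\Delta_n=3/2$, the only admissible $\rho_n$ is $1$, and $\tau_1^{(n)}=1$. The right side of \eqref{eq:original} is thus $5N$.

The $\M P_n$ are independent copies of the orthogonal projector $\M P$ onto the range of the matrix with rows $d_i\M g_i^\top$, where $\M g_0,\M g_1,\dots$ are independent standard Gaussian vectors in $\R^3$. Changing the sign of a row preserves the law of this matrix, so $\E\M P=\operatorname{diag}(p_0,\dots,p_m)$ is diagonal. Symmetry and $\operatorname{tr}\M P=3$ give $p_1=\dots=p_m\le3/m$. Averaging \eqref{eq:exact}, we obtain
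\[
\E\|\T X-\hat{\T X}\|^2=m f(p_0)+f(p_1),
\qquad f(p)=1-2p^N+\Big(\frac{3-p}{2}\Big)^N .
\]
Let $m\to\infty$. Then $f(p_1)\to1+(3/2)^N$. By the Sherman--Morrison formula,
\[
1-p_0=\E\,\frac{1}{1+m\,\M g_0^\top\M S_m^{-1}\M g_0},
\qquad \M S_m=\frac1m\sum_{i=1}^m\M g_i\M g_i^\top ,
\]
and $\M S_m\to\M I$ almost surely. Bounded convergence gives $p_0\to1$, and Fatou's lemma gives
\[
\liminf_{m\to\infty} m(1-p_0)\ge\E\|\M g_0\|^{-2}=1 .
\]
Since $f(1)=0$ and $f'(1)=-5N/2$, it follows that
\[
\liminf_{m\to\infty}\E\|\T X-\hat{\T X}\|^2\ge\frac{5N}{2}+1+\Big(\frac32\Big)^N .
\]
We have $1+(3/2)^7>18>35/2$, and by induction $1+(3/2)^N>5N/2$ for all $N\ge7$. The expected squared error therefore exceeds $5N$ for all large $m$.
\end{proof}

\end{document}
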